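# UCB Guidance of Exact Diffusion Models Optimizes on Spheres and Collapses on Generic Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing an expensive black-box reward over structured data calls for both a generative model and a rule for exploration. BReaD (Hu et al., 2026) combines the two by guiding a pre-trained diffusion model with the upper confidence bound (UCB) of a Gaussian process (GP). We ask whether this method admits a regret guarantee. We study it with exact scores, in continuous time, and with a guidance strength that is constant within each denoising run. The kernel is smooth, for example RBF, and the UCB parameter is at least twice the usual confidence radius.

The answer depends on the shape of the data. If the data have a positive Lipschitz density on a round sphere, polynomially growing strengths give the standard regret bound of GP-UCB for every reward in the kernel's Hilbert space. If the sphere is replaced by any ellipsoid with a unique shortest axis, however close to round, the same strengths drive the samples to the equator orthogonal to that axis, whatever the reward. The samples can converge to the set of global *minimizers*. Unless a maximizer lies on the equator, the regret is linear for every sequence of strengths. Both results rest on one fact: guidance evaluates the GP off the data manifold, where no query can remove its uncertainty.

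## 1 Introduction

In molecule design, plasma control and personalized image generation, valid designs form a thin subset of a large space, and each evaluation is costly. Bayesian optimization says which point to evaluate next, but it requires maximizing an acquisition function over that subset.

Hu et al. (2026) replace this maximization by guided diffusion. Their method, BReaD, evaluates a GP at the predicted clean sample and adds the resulting gradient to the score. They prove a total-variation bound for a variant guided by the GP likelihood. The variant that often does better in their experiments is guided by the UCB. It is meant to approximate the distribution proportional to $q_{\rm data}\exp({\rm UCB})$, and it comes with no guarantee. This leaves a basic question:

> *With a perfect diffusion model and valid confidence bounds, does UCB guidance find the optimum?*

Queries lie on the data manifold. A predicted clean sample is an average of data points, so it lies inside the convex hull. The GP stays uncertain there forever, and the exploration bonus becomes a permanent force that holds the prediction away from the data. We determine the effect of this force on spheres and generic ellipsoids.

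Our contributions are listed below. They concern the exact, continuous-time sampler with constant strength in each run, under the assumptions of Section 3.1 and with a UCB parameter of at least twice the confidence radius.

- **Collapse.** On an ellipsoid with a unique shortest axis, strong UCB guidance outputs, with high probability, a point near the equator or a point that is still unexplored. The latter happens only finitely often (Theorem 1).
- **Lower bounds.** If no maximizer is on the equator, every sequence of strengths has linear regret. At unit strength with the RBF kernel, the average total-variation distance to the intended distribution tends to one (Corollary 1).
- **An upper bound.** On the round sphere, the same force makes guidance a global optimizer, with the regret bound of GP-UCB (Theorem 2).
- **A comparison with exact gradients.** On the sphere, exact reward gradients can fail where UCB guidance succeeds. On the ellipsoid, they can succeed where it fails (Proposition 1).

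Related work is discussed in Appendix A.

## 2 Preliminaries

### 2.1 Guided Generation

Let $q$ be the data distribution on $\mathbb R^d$, and let $X_s=e^{-s}X_0+\sqrt{1-e^{-2s}}\,\mathcal N(0,I)$ be the forward process. We index the reverse process by the signal-to-noise ratio $t=1/(e^{2s}-1)$ and put $Y_t=\sqrt{t(1+t)}\,X_s$. The posterior of the clean sample given $Y_t=y$ is
$$q_{t,y}(dx)\propto \exp\big(y\cdot x-t|x|^2/2\big)\,q(dx).$$
Write $m_t(y)$ for its mean and $\Gamma_t(y)=\nabla m_t(y)$ for its covariance.

Forward universal guidance (Bansal et al., 2024; Chung et al., 2023) with guidance function $U$ and strength $\eta\ge0$ adds $\eta\nabla(U\circ m)$ to the score. Since $dt=-2t(1+t)\,ds$, the guided reverse process with exact scores is
$$dY_t=\big[m_t+\eta\,\Gamma_t\nabla U(m_t)\big]dt+dW_t,\qquad Y_0=0,\tag{1}$$
where $m_t$ and $\Gamma_t$ are evaluated at $Y_t$. Without guidance $m_t$ is a martingale, so Itô's formula gives
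$$dm_t=\eta\,\Gamma_t^2\nabla U(m_t)\,dt+\Gamma_t\,dW_t.\tag{2}$$
The output is $X=\lim_{t\to\infty}m_t$. It exists and lies in the support of $q$ (Lemma 1).

### 2.2 Bayesian Optimization

Let $\mathcal H$ be a reproducing kernel Hilbert space with feature map $\phi$. The reward $f\in\mathcal H$ has norm at most $B$. A query $x_i$ returns $f(x_i)+\epsilon_i$, with independent noise $\epsilon_i\sim\mathcal N(0,\tau^2)$ and $\tau>0$. Before round $k$, put
$$\Sigma_k=\Big(I+\tau^{-2}\sum_{i<k}\phi(x_i)\otimes\phi(x_i)\Big)^{-1},\qquad r_k(x)=\Sigma_k^{1/2}\phi(x).$$
The GP posterior has standard deviation $\sigma_k=\|r_k\|$ and mean
$$\mu_k=f+\langle\xi_k,r_k\rangle,\qquad \xi_k=\Sigma_k^{1/2}\Big(\tau^{-2}\sum_{i<k}\epsilon_i\phi(x_i)-f\Big).$$

Let $\gamma_k$ be the maximum of $\frac12\log\det\Sigma_{k+1}^{-1}$ over $k$ queries in the support of $q$. Fix $\delta_0\in(0,1)$ and define the confidence radius $\beta_k=B+\sqrt{2\gamma_k+2\log(1/\delta_0)}$. We use two standard facts.

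- The event $\mathcal E=\{\|\xi_k\|\le\beta_k\text{ for all }k\}$ has probability at least $1-\delta_0$ (Abbasi-Yadkori, 2013; Whitehouse et al., 2023, Theorem 1).
- For a bounded kernel, $\sum_{k\le K}\sigma_k(x_k)^2\le C\gamma_K$ (Srinivas et al., 2010).

## 3 The Limits of UCB Guidance

### 3.1 Problem Setup

Let $d\ge2$ and write $x=(u,v)\in\mathbb R\times\mathbb R^{d-1}$. For a positive diagonal matrix $D$, let $A=\operatorname{diag}(1,D)$ and
$$g_0(x)=1-x^\top Ax,\qquad M=\{g_0=0\},\qquad \Omega=\{g_0>0\}.$$
The *sphere* is the case $D=I$. We call $M$ *flattened* if every diagonal entry of $D$ is less than one. Up to similarity, these are exactly the ellipsoids with a unique shortest axis. The *equator* is $M\cap\{u=0\}$.

**Assumption 1 (Data).** The distribution $q$ has a positive Lipschitz density $\rho$ with respect to surface measure on $M$.

**Assumption 2 (Kernel and reward).** The feature map is $C^3$ and nonzero near $\overline\Omega$. The space $\mathcal H$ contains a function $g=wg_0$, where $w$ is $C^1$ and positive on $\overline\Omega$. The reward takes values in $[0,1]$ on $M$.

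The RBF kernel with length scale $\ell$ qualifies, with $w=e^{-|x|^2/2\ell^2}$ (Steinwart et al., 2006). Matérn kernels of smoothness above three and inhomogeneous polynomial kernels of degree at least two qualify with $w=1$.

**The algorithm.** In round $k$, Subroutine B of BReaD runs (1) with $U_k=\mu_k+\lambda_k\sigma_k$ and strength $\eta_k$, and queries the output $x_k=(u_k,v_k)$. We let $\lambda_k$ and $\eta_k$ depend on the history. Unguided initial samples are rounds with $\eta_k=0$. With $f^{\max}=\max_Mf$, the regret is ${\rm Reg}_K=\sum_{k\le K}(f^{\max}-f(x_k))$.

Call $U=f+\langle\xi,r\rangle+\lambda\sigma$ *admissible* if $r$ and $\sigma$ come from finitely many queries on $M$, $\lambda\ge1$, and $\|\xi\|\le\lambda/2$. Then
$$f+\tfrac12\lambda\sigma\le U\le f+\tfrac32\lambda\sigma.\tag{3}$$
On $\mathcal E$, the function $U_k$ is admissible whenever $\lambda_k\ge\max\{2\beta_k,1\}$. Constants may depend on $A$, $\rho$, the kernel, $B$ and $\tau$. They never depend on the queries, $\lambda$ or $\eta$.

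### 3.2 Collapse on Flattened Ellipsoids

**Theorem 1 (Collapse).** *Let $M$ be flattened and let Assumptions 1 and 2 hold. For every $\delta\in(0,1)$ there are $\varepsilon>0$ and $L<\infty$ with the following property. If $U$ is admissible, $\lambda\ge L$ and $\eta\lambda\ge L$, then the output of (1) satisfies*
$$\mathbb P\big(|u(X)|\ge\delta\ \text{ and }\ \sigma(X)\le\varepsilon\big)\le\frac1{\eta\lambda}.$$

*Proof.* See Appendix B.3. ∎

Informally, the bonus holds the prediction between the upper and lower halves of the ellipsoid. The unguided part of the drift then slides it sideways, until it reaches the rim where the two halves meet. The reward cannot stop this motion.

**Corollary 1 (Lower bounds).** *In the setting of Theorem 1, let $\lambda_k\ge2\beta_k$. The following hold almost surely on $\mathcal E$.*

*(a) If no maximizer of $f$ on $M$ lies on the equator, then $\liminf_K{\rm Reg}_K/K\ge c_f$. The constant $c_f>0$ does not depend on $(\eta_k)$ or $(\lambda_k)$.*

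*(b) If $\sum_{k\ge k_0}1/(\eta_k\lambda_k)<\infty$ for some $k_0$, then $u_k\to0$. If the maximizers also form a $q$-null set disjoint from the equator, then $\sup_kf(x_k)<f^{\max}$.*

*(c) Suppose $\eta_k=1$, $\lambda_k=2\beta_k$ and $\gamma_K=o(\sqrt K)$, which holds for the RBF kernel. Let $\hat q_k$ be the law of $x_k$ given the past, and let $q^k_{\rm UCB}\propto q\exp(U_k)$. Then $\frac1K\sum_{k\le K}D_{\rm TV}(\hat q_k,q_{\rm UCB}^k)\to1$.*

*Proof.* See Appendix B.4. ∎

For example, take the RBF kernel and $f=u^2e^{-|x|^2/2\ell^2}$. The equator is then the set of global minimizers, and under the condition in (b) the rewards $f(x_k)$ converge to their worst possible value.

If labels are noise-free, then $\|\xi_k\|\le B$. The proof of (a) then also covers every sufficiently large *fixed* $\lambda$.

### 3.3 Regret on the Sphere

On the sphere the posterior does not depend on $t$, and there is no sliding. The bonus creates a ridge from the data mean to the best point on the sphere, and the sampler leaves the interior at nearly that height or above.

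**Theorem 2 (Global optimization).** *Let $M$ be the sphere and let Assumptions 1 and 2 hold. There are $C_0,c>0$ such that, for admissible $U$, $\Delta\in(0,1]$, $\lambda\ge C_0$ and $\eta\ge C_0\lambda^2/\Delta^3$,*
$$\mathbb P\big(U(X)<f^{\max}-3\Delta\big)\le e^{-c\eta\Delta}.\tag{4}$$
*With $\lambda_k=\max\{2\beta_k,C_0\}$ and $\eta_k=C_0\lambda_k^2k^{3/2}$, with probability at least $1-2\delta_0$,*
$${\rm Reg}_K\le 6\sqrt K+C\lambda_K\sqrt{K\gamma_K}\qquad\text{for all }K.$$

*Proof.* See Appendix C. ∎

This is the standard bound for GP-UCB with exact maximization of the acquisition function (Chowdhury and Gopalan, 2017). For the RBF kernel it is $\sqrt K$ times a polylogarithm. The same schedule satisfies the summability condition of Corollary 1(b), so an arbitrarily small flattening turns this guarantee into collapse.

## 4 Comparison with Baselines

**Unguided sampling.** Since $q$ has full support on $M$, the best reward among unguided samples converges to $f^{\max}$ almost surely. In the setting of the second claim of Corollary 1(b), UCB guidance is therefore eventually worse than no guidance in best-so-far reward. This is the metric that Hu et al. report.

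**Exact gradients.** Their oracle baseline runs (1) with $U=f$. Neither it nor UCB guidance dominates the other. Both rewards below belong to the Matérn spaces.

**Proposition 1.** *Run (1) with $U=f$.*

*(a) Let $q$ be uniform on the sphere and $f=\frac12+\int_{-1}^u(s+1)(s-\frac14)\,ds$. For every $\eta\ge0$, $\mathbb E[f^{\max}-f(X)]\ge1/30$.*

*(b) Let $M$ be flattened, let $q$ satisfy Assumption 1 and be invariant under $v\mapsto-v$, and let $f=(1+u)/2$. Then $f(X)\to1$ in probability as $\eta\to\infty$.*

*Proof.* See Appendix D. ∎

In case (a), UCB guidance obeys Theorem 2. In case (b), its rewards converge to $1/2$ under the condition of Corollary 1(b).

## 5 Discussion

A regret guarantee for UCB guidance must use the geometry of the data. Exact scores, valid confidence bounds, a linear reward and a smooth convex data manifold are not enough. Likewise, no total-variation bound for this subroutine can, in general, vanish as the model and the GP become accurate on the data.

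Our results have several limits. They concern data lying exactly on a hypersurface and a sampler without discretization. They do not cover strengths that vary within a run, small UCB parameters, or non-spherical ellipsoids with a repeated shortest axis. The constants depend on the dimension and the eccentricity, and Theorem 2 does not bound the denoising time. We do not contradict Theorem 1 of Hu et al., which concerns the likelihood-guided subroutine and data with a density in $\mathbb R^d$. It remains open whether a modified bonus can extend Theorem 2 to general manifolds.

## A Related Work

**Bias of guidance.** Geyfman et al. (2026) show that posterior-mean guidance is biased outside trivial cases. Porteous et al. (2026) express the bias as a Feynman–Kac weight, and they discuss penalizing the trace of the posterior covariance. By Lemma 3, the UCB bonus dominates a *reward* for that trace. Dandapanthula and Boffi (2026) show that plug-in guidance over-concentrates within modes and fails to select between them, in the same spirit as Proposition 1(a). Chidambaram et al. (2024) prove in simple settings that strong class guidance pushes samples to the edge of the class support. These works fix the guidance function. Ours is refitted after each query, and our estimates are uniform over histories.

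**Optimism with generative models.** Uehara et al. (2024) analyze optimistic fine-tuning of a diffusion model. Pedramfar and Ravanbakhsh (2026) prove regret bounds for tilted sampling, assuming exact Gibbs samples. To our knowledge, no earlier work proves an upper or lower regret bound for a UCB inserted into posterior-mean guidance.

**Techniques.** Equation (1) without guidance is stochastic localization (Eldan, 2013; Montanari, 2023). The use of the Dirichlet principle in Appendix C comes from the potential theory of metastability (Bovier et al., 2004). Lemma 2 uses the trust-region optimality condition (Moré and Sorensen, 1983) and the geodesic contraction familiar from Bishop–Gromov volume comparison.

## B Collapse Analysis

### B.1 Notation

| Notation | Definition |
|---|---|
| $V$, $G$ | $U/\lambda$ and $\eta\lambda$, so that $\eta U=GV$ |
| $\bar D$ | $I-D$, so that $\lvert x\rvert^2=1+v^\top\bar Dv$ on $M$ |
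| $\chi$, $h$ | $\chi=1-v^\top Dv$ and $h=\sqrt\chi$, so that $u=\pm h$ on $M$ |
| $e_1,\dots,e_d$ | standard basis, with $e_1$ along the $u$-axis |
| $\partial_z$ | derivative along a vector $z$ |

### B.2 Preliminaries

The following lemmas hold on both the sphere and flattened ellipsoids. They are proved in Appendix E.

**Lemma 1 (Change of measure).** *Suppose $\eta|\nabla U|\le L_0$ on $\Omega$, and start (1) at any $(t,y)$. Then $m$ converges almost surely to a point $X\in M$. The law of $X$ is equivalent to $q_{t,y}$, and*
$$D_{\rm KL}\big(q_{t,y}\,\|\,{\rm Law}(X)\big)\le\tfrac12L_0^2\operatorname{tr}\Gamma_t(y).$$

For the next lemma, fix $(t,y)$, with $t=0$ on the sphere. Let $x^\circ=(u^\circ,v^\circ)$ maximize $y\cdot x-t|x|^2/2$ on $M$. Expectations are under $q_{t,y}$.

**Lemma 2 (Posterior geometry).** *There is $\alpha\ge0$ with $y_u=\alpha u^\circ$ and $y_v=(t\bar D+\alpha D)v^\circ$. Moreover $q_{t,y}\propto e^{-Q/2}q$, where*
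$$Q(x)=\alpha(u-u^\circ)^2+(v-v^\circ)^\top(t\bar D+\alpha D)(v-v^\circ).$$
*With $\Lambda=1+t+\alpha$, the following hold.*

*(a) $\mathbb Ee^{Q/4}\le C$. Hence $\mathbb E|v-v^\circ|^4\le C\Lambda^{-2}$ and $\mathbb E|x-x^\circ|^4\le C(1+\alpha)^{-2}$.*

*(b) $\Gamma\succeq c\Lambda^{-2}I$ and $\operatorname{tr}\Gamma\ge c/\Lambda$.*

*(c) $|\Gamma e_j|\le C/(\Lambda h(m))$ for $j\ge2$.*

*(d) With $z=x-m$, the vector $b=\Gamma^{-1}\mathbb E[z|z|^2]+\mathbb E[z\,(z^\top\Gamma^{-1}z)]$ satisfies $|b|\le C$.*

**Lemma 3 (The bonus).** *For admissible $U$, we have $|\nabla V|\le C$ and $\nabla^2V\succeq-CI$ on $\Omega$. At every posterior mean,*
$$\sigma(m)\ge c\,g_0(m)=c\operatorname{tr}(A\Gamma).\tag{5}$$
*For every vector $z$,*
$$G(\partial_zV)^2+\partial_z^2V\ \ge\ \tfrac12\min\{G,1/\sigma\}\big(c|\partial_zg|-C|z|/\lambda\big)_+^2-C|z|^2.\tag{6}$$

### B.3 Proof of Theorem 1

Throughout, $\lambda$ and $G$ are large. We show that $V(m_t)$ is still bounded below at a time of order $G$. We then show that the posterior concentrates by a time polynomial in $G$. In between, a Lyapunov function keeps $m_t$ from approaching explored points away from the equator.

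#### B.3.1 The early phase

**Claim 1.** *There are $c_0,c_1>0$ such that, with $t_1=c_1G$, we have $\mathbb P(V(m_{t_1})\le c_0)\le e^{-cG}$.*

The data mean $m_0$ lies in $\Omega$. By (3) and (5), $V(m_0)\ge2c_0$ for a constant $c_0>0$.

Put $s=G^{-2}$. Let $\tilde{\mathbb P}$ be the law under which $Y$ is a standard Brownian motion on $[0,s]$ and has drift $m+G\Gamma\nabla V+b/2$ on $[s,t_1]$. This differs from the drift in (1) by at most $CG$ on the first interval. By Lemma 2(d), it differs by at most $C$ on the second. Girsanov's theorem and Cauchy–Schwarz give, for every event $F$ determined by time $t_1$,
$$\mathbb P(F)\le e^{C(1+t_1)}\,\tilde{\mathbb P}(F)^{1/2}.\tag{7}$$

The map $y\mapsto m_t(y)$ is the mean map of an exponential family, so it is a diffeomorphism onto $\Omega$. Regard $\Gamma$ as a function of $(t,m)$. We have $\partial_{y_l}\Gamma_{ij}=\mathbb E[z_iz_jz_l]$ and $\nabla_m=\Gamma^{-1}\nabla_y$, so
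$$\operatorname{div}_m(\Gamma^2)=\mathbb E[z|z|^2]+\Gamma\,\mathbb E[z\,(z^\top\Gamma^{-1}z)]=\Gamma b.$$
Under $\tilde{\mathbb P}$ and after time $s$, the generator of $m_t$ is therefore
$$\tfrac12e^{-2GV}\operatorname{div}\big(e^{2GV}\Gamma^2\nabla\,\cdot\,\big).$$
If $p_t$ is the density of $m_t$, the forward equation shows that $p_te^{-2GV}$ obeys the maximum principle. Apply it to the process killed outside a smooth compact subdomain, and let that subdomain increase to $\Omega$. Since $Y$ does not explode, we obtain
$$\sup_\Omega p_{t_1}e^{-2GV}\le\sup_\Omega p_se^{-2GV}.$$

Next, $q_{s,y}\ge ce^{-C|y|}q$, so $\det\Gamma_s(y)\ge ce^{-C|y|}$. Also $|V(m_s(y))-V(m_0)|\le C(|y|+s)$. At the point $m_s(y)$, this gives
$$p_se^{-2GV}\le CG^de^{-G^2|y|^2/2+CG|y|}e^{-2GV(m_0)}\le CG^de^{-4c_0G}.$$
Hence $\tilde{\mathbb P}(V(m_{t_1})\le c_0)\le CG^de^{-2c_0G}$. Claim 1 follows from (7) when $c_1$ is small.

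#### B.3.2 The concentration time

Let $\nu=1/\bar D_{11}>1$, and define
$$t_2=G^{200},\qquad T=t_2^{\nu/(\nu-1)},\qquad S=\inf\{t\ge t_2:\operatorname{tr}\Gamma_t\le G^{-6}\}.$$

**Claim 2.** $\mathbb P(S>T)\le Ct_2^{-1/4}$.

Consider $t\ge t_2$ and $y$ with $\operatorname{tr}\Gamma_t(y)>G^{-6}$. Lemma 2(a) gives $\alpha\le CG^6$, so $|y_u|\le CG^6$ and $|y_v|\le Ct$. Also $\chi(m)\ge g_0(m)\ge cG^{-6}$.

Put $\bar v=\bar D^{-1}y_v/t$. By Lemma 2,
$$|\bar v-v^\circ|\le CG^6/t,\qquad |m_v-v^\circ|\le Ct^{-1/2}.$$
Thus $\chi\ge cG^{-6}$ on the ball $\mathcal B=\{|v-\bar v|\le t^{-2/5}\}$. Lemma 2(a) also gives $q_{t,y}(v\notin\mathcal B)\le C\exp(-ct^{1/5})$.

The posterior density of $v$ is proportional to
$$e^{-t(v-\bar v)^\top\bar D(v-\bar v)/2}\,\omega(v),\qquad \omega=\frac{\sqrt{\chi+|Dv|^2}}{h}\sum_\pm\rho(\pm h,v)e^{\pm y_uh}.$$
On $\mathcal B$ we have $|\nabla h|\le CG^3$, so $\log\omega$ is $CG^9$-Lipschitz there. Pairing each $v\in\mathcal B$ with $2\bar v-v$ gives
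$$|m_v-\bar v|\le CG^9t^{-4/5}+C\exp(-ct^{1/5})\le Ct^{-3/4}.$$
By Lemma 2(c), the guidance drift in each $v$-coordinate is at most $CG^4/t\le Ct^{-3/4}$.

Let $Y'$ be the first $v$-coordinate of $Y$, driven by the Brownian motion $W'$. On $[t_2,S)$ we have shown that
$$dY'_t=\big(\nu Y'_t/t+O(t^{-3/4})\big)dt+dW'_t,\qquad |Y'_t|\le Ct.$$
On $\{S>T\}$, multiply by $t^{-\nu}$ and integrate to obtain
$$\Big|t_2^{-\nu}Y'_{t_2}+\int_{t_2}^Tt^{-\nu}dW'_t\Big|\le CT^{1-\nu}+Ct_2^{1/4-\nu}\le Ct_2^{1/4-\nu}.$$
The stochastic integral is Gaussian and independent of $Y'_{t_2}$. Its standard deviation is at least $ct_2^{1/2-\nu}$. This proves Claim 2.

#### B.3.3 The Lyapunov function

Let $a\in(0,c_0)$ be small depending on $\delta$, and take $\lambda$ and $G$ large depending on $a$. Constants $C_\delta$ do not depend on $a$. Define
$$Z=V-a\chi.$$

**Claim 3.** *If $t\ge t_1$ and $Z(m_t)\le-a\delta^2/4$, then*
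$$|\Gamma\nabla\chi|\le C_\delta/t,\qquad G|\Gamma\nabla V|^2+\operatorname{tr}(\Gamma^2\nabla^2V)\ge-C_\delta/t^2.$$

We have $V\ge\sigma/2-C/\lambda$ and $\chi\le1$. The hypothesis therefore gives $\chi(m)\ge\delta^2/8$ and $\sigma(m)\le3a$. By (5), $g_0(m)\le Ca$, so $m_u^2=\chi(m)-g_0(m)\ge\delta^2/16$. It follows that
$$|\partial_ug(m)|=|-2wm_u+g_0\,\partial_uw|\ge c\delta.$$

Write $z_j=\Gamma e_j$. Lemma 2(c) gives $|z_j|\le C_\delta/t$ for $j\ge2$. Since $\chi$ depends only on $v$, the first inequality follows.

The left side of the second inequality is $\sum_j[G(\partial_{z_j}V)^2+\partial_{z_j}^2V]$. By (6), each term with $j\ge2$ is at least $-C_\delta/t^2$. For $j=1$, note that the $v$-part of $z_1$ has length at most $C_\delta/t$, because $\Gamma$ is symmetric. Choose a large constant $N_\delta$ and consider two cases.

- If $\Gamma_{11}\le N_\delta/t$, then $|z_1|\le C_\delta/t$, and the same lower bound applies.
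- If $\Gamma_{11}>N_\delta/t$, then $z_1$ is nearly parallel to $e_1$, so $|\partial_{z_1}g|\ge c\delta|z_1|$. By (6), the term is at least $(c\delta^2/a-C)|z_1|^2\ge0$.

This proves Claim 3.

Now put $\Phi_t=\exp(-GZ(m_t)/2)$, $p=\Gamma\nabla V$ and $p'=a\Gamma\nabla\chi$. By (2), the drift of $\Phi$ is
$$-\tfrac G2\Phi\Big[Gp\cdot(p-p')-\tfrac G4|p-p'|^2+\tfrac12\operatorname{tr}(\Gamma^2\nabla^2Z)\Big].$$
Since $\chi$ is concave, $\nabla^2Z\succeq\nabla^2V$. The bracket is therefore at least
$$\tfrac12\big[G|p|^2+\operatorname{tr}(\Gamma^2\nabla^2V)\big]-\tfrac G2|p'|^2.$$

Where $Z\le-a\delta^2/4$, Claim 3 bounds the drift of $\Phi$ above by $k_t\Phi$, with $k_t=C_\delta G(1+Ga^2)/t^2$. Elsewhere $\Phi\le e^{Ga\delta^2/8}$, and the drift is at most $CG^2e^{Ga\delta^2/8}$. Because $t_1=c_1G$, our choice of $a$ and $G$ ensures that
$$\int_{t_1}^\infty k_t\,dt=\frac{C_\delta(1+Ga^2)}{c_1}\le\frac{Ga\delta^2}8.$$

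On the event $F_1=\{V(m_{t_1})>c_0\}$ we have $\Phi_{t_1}\le1$. Optional stopping for $\Phi_t\exp(-\int_{t_1}^tk_s\,ds)$ gives
$$\mathbb E[\Phi_{S\wedge T};F_1]\le CG^2Te^{Ga\delta^2/4}.$$
By Markov's inequality,
$$\mathbb P\big(F_1,\ Z(m_{S\wedge T})\le-\tfrac34a\delta^2\big)\le CG^2Te^{-Ga\delta^2/8}.\tag{8}$$

#### B.3.4 Combining the estimates

At time $S$ we have $\operatorname{tr}\Gamma\le G^{-6}$. Lemma 1 with $L_0=CG$, Pinsker's inequality and Chebyshev's inequality give
$$\mathbb P(S\le T,\ |X-m_S|>1/G)\le CG^{-2}.$$
The time $T$ is polynomial in $G$. Combining this bound with Claims 1 and 2 and with (8), we find that with probability at least $1-1/G$,
$$Z(X)\ge-\tfrac34a\delta^2-C/G.$$

Set $\varepsilon=a\delta^2/12$. On $M$ we have $\chi=u^2$. So if $|u(X)|\ge\delta$ and $\sigma(X)\le\varepsilon$, then (3) gives $Z(X)\le-\frac78a\delta^2+1/\lambda$. The two bounds are incompatible when $\lambda$ and $G$ are large. ∎

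### B.4 Proof of Corollary 1

We first show that, for every $\varepsilon>0$, only finitely many rounds have $\sigma_k(x_k)>\varepsilon$. Partition $M$ into finitely many cells on which $\phi$ varies by at most $\varepsilon/2$. Suppose a cell contains $n$ past queries, with average feature $\bar\phi$. Then $\Sigma_k^{-1}\succeq n\tau^{-2}\bar\phi\otimes\bar\phi$, so $\|\Sigma_k^{1/2}\bar\phi\|\le\tau/\sqrt n$. Hence $\sigma_k\le\varepsilon/2+\tau/\sqrt n$ on that cell, which proves the assertion.

Repeating a single query shows that $\gamma_k\to\infty$, so $\lambda_k\to\infty$. On $\mathcal E$, the function $U_k$ is thus admissible with $\lambda_k\ge L$ for all large $k$.

**(a)** Choose $\delta,\Delta>0$ with $f\le f^{\max}-\Delta$ on $M\cap\{|u|<\delta\}$. Take $\varepsilon$ and $L\ge2$ from Theorem 1. Consider the event that $|u_k|<\delta$ or $\sigma_k(x_k)>\varepsilon$.

If $\eta_k\lambda_k\ge L$, this event has conditional probability at least $1/2$. Otherwise Lemma 1 gives $D_{\rm KL}(q\|\hat q_k)\le CL^2$, and so
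$$\hat q_k(|u|<\delta)\ge\exp\Big(-\frac{CL^2+\log2}{q(|u|<\delta)}\Big).$$
In both cases the conditional probability is bounded below by a fixed positive constant. By the strong law for bounded martingale differences, the event occurs with at least that asymptotic frequency. All but finitely many occurrences cost regret at least $\Delta$.

**(b)** Fix $\delta$. By Theorem 1 and the conditional Borel–Cantelli lemma, only finitely many rounds have both $|u_k|\ge\delta$ and $\sigma_k(x_k)\le\varepsilon$. Hence $u_k\to0$. Under the additional hypothesis, $\limsup_kf(x_k)<f^{\max}$. No $x_k$ is a maximizer, because $\hat q_k$ is equivalent to $q$.

**(c)** Let $F_k=\{x\in M:|u|<\delta,\ \lambda_k\sigma_k(x)\le1\}$. By (3), $U_k\ge0$ on $M$ and $U_k\le5/2$ on $F_k$. Therefore
$$q_{\rm UCB}^k(F_k)\le e^{5/2}q(|u|<\delta).$$
For large $k$, Theorem 1 gives $\hat q_k(F_k^c)\le1/\lambda_k+\hat q_k(\lambda_k\sigma_k>1)$.

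At most $C\lambda_K^2\gamma_K=o(K)$ rounds $k\le K$ have $\lambda_k\sigma_k(x_k)>1$. By the martingale strong law, the average of $\hat q_k(F_k)$ tends to one. Now let $\delta\to0$. ∎

## C Proof of Theorem 2

On the sphere, $m$ and $\Gamma$ depend only on $y$. In Lemma 2 we have $\alpha=|y|$, and $x^\circ=y/|y|$ for $y\ne0$. Put $R=\eta\Delta/4$. The hypotheses give
$$\eta\Delta\ge C_0,\qquad G\le(\eta\Delta)^{3/2}/\sqrt{C_0},\qquad \lambda/R\le4\Delta/C_0.\tag{9}$$

**Step 1. The bonus creates a ridge.** Let $x^\star$ maximize $f$ on $M$, so that $f(x)\ge f^{\max}-C|x-x^\star|^2$ on $M$. Take $y=sx^\star$ with $s\ge0$. Taylor's theorem and Lemma 2(a) give
$$f(m)\ge\mathbb Ef-C\operatorname{tr}\Gamma\ge f^{\max}-C/(1+s).$$
Inequality (5) and Lemma 2(b) give $\sigma(m)\ge c/(1+s)$. By (3), if $C_0$ is large, then
$$U(m(sx^\star))\ge f^{\max}\qquad\text{for all }s\ge0.\tag{10}$$

**Step 2. The process leaves a large ball at a high value.** Let $\psi(y)=\log\int e^{y\cdot x}q(dx)$, so that $|\psi(y)|\le|y|$ and $\nabla\psi=m$. The generator of (1) is $\frac1{2\pi}\operatorname{div}(\pi\nabla\,\cdot\,)$, with weight
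$$\pi=\exp(2\psi+2\eta\,U\circ m),\qquad|\nabla\log\pi|\le CG.$$
Define
$$\zeta(y)=\min\Big\{1,\ \big(1+\eta[f^{\max}-\Delta-U(m(y))]\big)_+\Big\}.$$
Let $p(y)$ be the expected value of $\zeta$ at the exit point from the ball $\mathcal B_R=\{|y|<R\}$, for the process started at $y$. Then $p(0)$ bounds the probability of exiting with $U\le f^{\max}-\Delta$.

The function $p$ minimizes the $\pi$-weighted Dirichlet energy among functions with boundary values $\zeta$. Also $\nabla\zeta$ vanishes wherever $\eta U>\eta(f^{\max}-\Delta)+1$. Hence
$$\int_{\mathcal B_R}|\nabla p|^2\pi\le\int_{\mathcal B_R}|\nabla\zeta|^2\pi\le CG^2R^de^{2R+2\eta(f^{\max}-\Delta)}.\tag{11}$$

Consider the tube of points $z+sx^\star\in\overline{\mathcal B_R}$ with $s\ge0$, $z\perp x^\star$ and $|z|\le1/G$. By (10), $\eta U\ge\eta f^{\max}-C$ on this tube. There $\zeta=0$ and $\pi\ge ce^{-2R+2\eta f^{\max}}$.

Each axial line of the tube ends at a boundary point where $p=0$, so $p(z)^2\le R\int|\partial_sp|^2ds$. Integrating over $z$ and using (11), we get
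$$\inf_{|y|\le1/G}p(y)^2\le C(GR)^{d+1}e^{4R-2\eta\Delta}=C(GR)^{d+1}e^{-\eta\Delta}.$$

After rescaling space by $G$, the nonnegative function $p$ solves a uniformly elliptic equation with bounded coefficients. Harnack's inequality (Gilbarg and Trudinger, 2001, Theorem 8.20) gives $p(0)\le C\inf_{|y|\le1/G}p(y)$. By (9), $p(0)\le e^{-c\eta\Delta}$.

**Step 3. The value stays high.** Restart the clock at the exit time, and let $n=y/|y|$. Since $1-n\cdot x=|x-n|^2/2$ on $M$, Lemma 2(a) gives
$$1-n\cdot m\le C/|y|,\qquad \operatorname{Var}(n\cdot x)\le C/|y|^2,\qquad\operatorname{tr}\Gamma\le C/|y|.$$
By Cauchy–Schwarz, $|\Gamma n|\le C|y|^{-3/2}$. While $|Y|\ge R/2$, the drift of $|Y|$ is therefore at least $1-C/R-CGR^{-3/2}$. This is at least $1/2$ by (9).

A Brownian motion with drift $1/4$ ever falls by $R/2$ with probability $e^{-R/4}$. Outside an event of that probability, $|Y_t|\ge R/2+t/4$ for all $t$, and so $\int_0^\infty\operatorname{tr}(\Gamma_t^2)\,dt\le C/R$.

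Let $N_t=\int_0^t\nabla U\cdot\Gamma\,dW$. By (2), Lemma 3 and (9), outside the same event,
$$U(m_t)-U(m_0)\ge N_t+\eta\langle N\rangle_t-C\lambda/R\ge N_t+\eta\langle N\rangle_t-\Delta.$$
The process $\exp(-2\eta(N+\eta\langle N\rangle))$ is a nonnegative local martingale. Hence $N+\eta\langle N\rangle$ ever falls below $-\Delta$ with probability at most $e^{-2\eta\Delta}$. Together with Step 2, this proves (4).

**Step 4. Regret.** Apply (4) with $\Delta=k^{-1/2}$ in each round in which $U_k$ is admissible. The failure probabilities sum to at most $\sum_k\exp(-cC_0\lambda_k^2k)$. This is at most $\delta_0$ for large $C_0$, since $\lambda_k^2\ge\max\{1,8\log(1/\delta_0)\}$.

On $\mathcal E$ and outside these failures, (3) gives
$$f^{\max}-f(x_k)\le3k^{-1/2}+\tfrac32\lambda_k\sigma_k(x_k).$$
Sum over $k$, and use Cauchy–Schwarz and $\sum_{k\le K}\sigma_k(x_k)^2\le C\gamma_K$. ∎

## D Proof of Proposition 1

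Suppose $f(x)=F(u)$, and let $H(u)=\int_{-1}^ue^{-2\eta F}$. By (2), the $u$-coordinate $m_u$ has quadratic variation rate $|\Gamma e_1|^2$ and drift $\eta F'(m_u)|\Gamma e_1|^2$. So $H(m_u)$ is a bounded martingale.

**(a)** Here $F$ decreases on $[-1,1/4]$, so $H$ is convex there. The probability that $m_u$ ever reaches $1/4$ is at most $H(0)/H(1/4)\le4/5$. If it never does, then $f(X)\le F(-1)=F(1)-1/6$. The expected gap is at least $\frac15\cdot\frac16$.

**(b)** As $\eta\to\infty$, the process $Y_{s/\eta}$ converges in probability, uniformly on bounded intervals, to the solution of $\dot y=\frac12\Gamma_0(y)e_1$ with $y(0)=0$. By symmetry this solution stays on the $u$-axis. Since $\Gamma_{11}>0$, we have $y_u\to\infty$, and the $u$-coordinate of $m_0(y)$ tends to $1$.

For each $\delta>0$ there is thus a fixed $s$ such that $m_u\ge1-\delta$ at time $s/\eta$, with probability tending to one. Since $e^{-\eta m_u}$ is a martingale, $m_u$ later drops by $\delta$ with probability at most $e^{-\eta\delta}$. ∎

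## E Auxiliary Proofs

**Proof of Lemma 1.** Without guidance, $m$ is a martingale that converges to a sample from $q_{t,y}$. By Itô's isometry,
$$\mathbb E\int_t^\infty\operatorname{tr}(\Gamma_s^2)\,ds=\operatorname{tr}\Gamma_t(y).$$
With guidance, let $a=L_0^2+1$. By (2), the bounded process $e^{a|m|^2}$ has drift
$$e^{a|m|^2}\big[a\operatorname{tr}\Gamma^2+2a^2|\Gamma m|^2+2a\eta\,\Gamma m\cdot\Gamma\nabla U\big]\ \ge\ (a-L_0^2/2)\operatorname{tr}\Gamma^2.$$
So $\int_t^\infty\operatorname{tr}(\Gamma_s^2)\,ds$ is finite almost surely under both laws.

The squared difference of the drifts is at most $L_0^2\operatorname{tr}\Gamma^2$. Two such diffusions are equivalent when the integral of this squared difference is almost surely finite under both (Liptser and Shiryaev, 2001, Chapter 7). Girsanov's formula and data processing give the KL bound. ∎

**Proof of Lemma 2.** The Lagrange condition reads $y=(tI+(\alpha-t)A)x^\circ$ for some real $\alpha$. It implies that, on $M$, the objective $y\cdot x-t|x|^2/2$ equals its maximum minus $Q/2$. Thus $Q\ge0$ on $M$. The chords from $x^\circ$ span a dense set of lines, so the quadratic form in $Q$ is positive semidefinite, and $\alpha\ge0$.

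*(a)* We show that
$$q(Q\le s^2)\le Cs^{d-1}q(Q\le1)\qquad\text{for all }s\ge1.\tag{12}$$
Apply the linear map $A^{1/2}$, which sends $M$ to the unit sphere. Then $q$ is comparable to area, and $Q$ is comparable to $Q'=\alpha|x-x^\circ|^2+t|v-v^\circ|^2$.

Assume without loss of generality that $u^\circ\ge0$. Replacing $u$ by $|u|$ does not increase $Q'$, so the upper hemisphere carries at least half of the area of each sublevel set of $Q'$. On that hemisphere,
$$|x-x^\circ|^2\le|u^2-(u^\circ)^2|+|v-v^\circ|^2\le4|v-v^\circ|.$$

For $a\in(0,1]$, let $x_a$ be the point at fraction $a$ of the shortest geodesic from $x^\circ$ to $x$. If this geodesic has length $\theta$, its acceleration has size $\theta^2$. Therefore
$$|x_a-x^\circ-a(x-x^\circ)|\le a\theta^2/2\le Ca|x-x^\circ|^2.$$
The last two displays imply $Q'(x_a)\le Ca^2Q'(x)$ on the upper hemisphere.

Away from the antipode, the map $x\mapsto x_a$ is injective, with Jacobian $a(\sin a\theta/\sin\theta)^{d-2}\ge a^{d-1}$. Taking $a=c/s$ proves (12). Summing (12) over shells gives
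$$\int e^{-Q/4}dq\le Cq(Q\le1)\le C\int e^{-Q/2}dq,$$
which is the first claim. The moment bounds follow because $Q$ is comparable to $Q'$ and $M$ is bounded.

*(b)* By (a), $q_{t,y}(Q\le C)\ge1/2$ for a suitable constant. Cover this set by caps of radius $s=\Lambda^{-1/2}$ that are centered in it and have bounded overlap. Since $\sqrt Q$ is $C\sqrt\Lambda$-Lipschitz, the posterior density varies by at most a constant factor on each cap.

Under normalized area on a spherical cap of radius $s$, the normal coordinate has variance at least $cs^4$. Each tangential coordinate has variance at least $cs^2$, and these coordinates are uncorrelated. The same lower bounds transfer to $M$ through $A^{1/2}$. So on each cap, the mean square of any affine function with unit gradient is at least $cs^4$, and the mean of $|x-m|^2$ is at least $cs^2$. Summing over the caps proves both bounds.

*(c)* The $v$-block of $\Gamma$ is at most $C/\Lambda$ by (a). For the cross terms, note that
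$$J(v):=\mathbb E[u\mid v]=h\tanh(y_uh+\varrho),\qquad \varrho=\tfrac12\log\frac{\rho(h,v)}{\rho(-h,v)}.$$
The quantity $\varrho$ is bounded and Lipschitz in $(h,v)$. For bounded $\varrho$, the partial derivatives of $h\tanh(y_uh+\varrho)$ in $h$ and $\varrho$ are bounded uniformly in $y_u$. Moreover,
$$|h(v)-h(m_v)|\le\frac{|\chi(v)-\chi(m_v)|}{h(m_v)}.$$
Hence $|J(v)-J(m_v)|\le C|v-m_v|/h(m)$, and
$$|\operatorname{Cov}(u,v)|=\big|\mathbb E[(J(v)-J(m_v))(v-m_v)]\big|\le\frac{C}{\Lambda h(m)}.$$

*(d)* The second term of $b$ is bounded, since $|z|\le C$ and $\mathbb E[z^\top\Gamma^{-1}z]=d$. For the first term, use $|x|^2=1+v^\top\bar Dv$ on $M$ to write
$$|z|^2=\ell(x)+\omega(x),\qquad \omega=(v-v^\circ)^\top\bar D(v-v^\circ),$$
where $\ell$ is affine with bounded gradient. Then $\Gamma^{-1}\mathbb E[z\ell]=\nabla\ell$. By (a), (b) and Bessel's inequality,
$$|\Gamma^{-1}\mathbb E[z\omega]|\le\|\Gamma^{-1/2}\|\,(\mathbb E\omega^2)^{1/2}\le C\Lambda\cdot\Lambda^{-1}.\qquad∎$$

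**Proof of Lemma 3.** The operator $\Sigma$ is invertible and $\Sigma\preceq I$. So $\sigma>0$, and $r$ and its first two derivatives are bounded uniformly over histories.

Since $g$ vanishes at every query, $\Sigma g=g$. Hence $g(x)=\langle g,r(x)\rangle$, which gives
$$\sigma\ge g/\|g\|,\qquad\|\partial_zr\|\ge|\partial_zg|/\|g\|.$$
Also $g_0(m)=\mathbb E[x^\top Ax]-m^\top Am=\operatorname{tr}(A\Gamma)$. This proves (5).

Split $\partial_zr$ into its component along $r$, of signed length $a_1=\partial_z\sigma$, and its orthogonal component, of length $a_2$. Then $\partial_z^2\sigma=a_2^2/\sigma+\langle r,\partial_z^2r\rangle/\sigma$. Recall that $V=\sigma+\langle\xi/\lambda,r\rangle+f/\lambda$ with $\|\xi/\lambda\|\le1/2$. It follows that $|\nabla V|\le C$ and
$$\partial_z^2V\ge a_2^2/\sigma-C|z|^2,\qquad|\partial_zV|\ge|a_1|-\tfrac12\|\partial_zr\|-C|z|/\lambda.$$
Since $\|\partial_zr\|\le|a_1|+a_2$, the second inequality gives
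$$|\partial_zV|+a_2\ge\tfrac12\|\partial_zr\|-C|z|/\lambda.$$
Finally, $G(\partial_zV)^2+a_2^2/\sigma\ge\frac12\min\{G,1/\sigma\}(|\partial_zV|+a_2)^2$. Combining these bounds proves (6). ∎
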